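# The Cost of Learning an Ensemble of Kernel Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of kernel predictors combines hypotheses that were each trained with one of $p$ base kernels. We determine how many such trainings are needed to reach, up to a constant factor, the margin $\rho$ of the best ensemble. For convex combinations the answer is $\widetilde\Theta\big(p+(p/\rho)^{2/3}\big)$, where boosting uses about $p/\rho^2$. Once $p\ge 1/\rho^2$, polylogarithmically many trainings per kernel therefore match joint optimization over all kernels. The result extends to $L_q$-regularized ensembles for every $q\in[1,2]$. Both adaptivity and randomization are necessary: two-stage techniques need $\Omega(p/\rho^2)$ trainings, and the optimal number for deterministic algorithms is $\widetilde\Theta(p/\rho^{2/3})$.

## 1 Introduction

There are two ways to learn with $p$ base kernels. One can combine the kernels and train on the combination, as in the learning kernel framework of Lanckriet et al. [12]. One can also train on each kernel separately and combine the predictors.

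Cortes, Mohri and Rostamizadeh [6] studied the second approach, under the name *ensembles of kernel predictors* (EKPs). They proved that convex ensembles have the same Rademacher complexity bound as learned kernels, and they found a two-stage technique, which trains each kernel once, to be competitive in experiments.

Their bounds show that an ensemble with a large margin generalizes. They do not show that separate training will find such an ensemble. A kernel may be useful only because it cancels the errors of another, and training it on the labels does not reveal this. The authors of [6] mention boosting over the $p$ Hilbert spaces, but set it aside because every round retrains every kernel. This leaves the following question: $(\mathcal Q)$ *how many single-kernel trainings does it take to do as well as the best ensemble?*

**Relationship with standard ensemble methods** Boosting reaches a constant fraction of the optimal margin $\rho$ on $m$ points in $O(\log m/\rho^2)$ rounds [16], and the factor $1/\rho^2$ is necessary for general weak learners [7]. Kernel predictors have more structure. After a kernel has returned several predictors, their entire linear span is available, with known norms. Our algorithms use the entropy projection of TotalBoost [16] and impose its constraints on these spans.

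**Previous work on the cost of learning with kernels** Maximizing the margin is a bilinear game. Mirror-prox [14] solves it with $\widetilde O(p/\rho)$ products of a base kernel matrix with a vector. The method of Carmon et al. [5] for minimizing a maximum of smooth functions gives $\widetilde O(p/\rho^{2/3})$ products, plus a polynomial in $1/\rho$.

For a single feature matrix, Kornowski and Shamir [11] proved a lower bound of $\widetilde\Omega(\rho^{-2/3})$ products. Karmarkar, O'Carroll and Sidford [9] matched it, using low-rank models of the matrix and bounds on the movement of the iterates. These are the closest results to ours, and they settle the case $p=1$. In all these upper bounds, the cost per kernel grows polynomially with $1/\rho$.

**Our contribution** We answer $(\mathcal Q)$ up to logarithmic factors. For convex combinations and $p\ge2$, the results are as follows.

| Class of algorithms | Number of trainings | Source |
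|---|---|---|
| Two-stage | $\Omega(p/\rho^2)$ | Proposition 1 |
| Deterministic | $\widetilde\Theta(p/\rho^{2/3})$ | Theorems 1 and 4 |
| Randomized | $\widetilde\Theta\big(p+(p/\rho)^{2/3}\big)$ | Theorems 2 and 3 |

The last line is the main result. For $L_q$ regularization, with $q\in[1,2]$ and $\frac1q+\frac1r=1$, it becomes
$$\widetilde\Theta\big(p+(p^2\kappa)^{1/3}\big),\qquad \kappa=p^{2/r}/\rho^2 .$$
The quantity $\kappa$ also governs the sample size in the margin bounds of [6]. The optimal algorithm first trains every kernel on pure noise, and uses the resulting predictors to decide which kernels are worth retraining.

Section 2 defines the model. Section 3 gives the algorithms and their analysis, and Section 4 proves the lower bounds.

## 2 Learning Scenario

Fix a sample $(x_i,y_i)_{i\le m}$ with $m\ge2$ and $y_i\in\{-1,+1\}$. Let $K_1,\dots,K_p$ be positive semidefinite kernels with $K_k(x_i,x_i)\le1$, kernel matrices $\mathbf K_k$ and reproducing kernel Hilbert spaces $\mathbb H_k$. For $q\in[1,2]$ with conjugate exponent $r\in[2,\infty]$, the hypothesis set of [6] with unit radii is
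$$\mathcal E_p^q=\Big\{\sum_{k=1}^p h_k:\ h_k\in\mathbb H_k,\ \sum_{k=1}^p\|h_k\|_{\mathbb H_k}^q\le1\Big\}.$$
This is also the hypothesis set for learning kernels with $L_s$-regularized weights, where $q=2s/(s+1)$ [10, 13]. The range $q\in[1,2]$ thus covers every $s\in[1,\infty]$.

Let $\mathcal Z$ be a closed convex set of distributions on the sample that contains the uniform distribution. The *margin* of $h$ is
$$\min_{\mathbf z\in\mathcal Z}\sum_i z_iy_ih(x_i),$$
and $\rho^*$ denotes its maximum over $\mathcal E_p^q$. The full simplex gives the hard margin. Capping the coordinates of $\mathbf z$ gives the soft margin used for non-separable data. Our upper bounds hold for every $\mathcal Z$, and our lower bounds use the hard margin.

An algorithm has access to the kernels only by training them. A *call* specifies an index $k$, real labels $\widetilde{\mathbf y}\in\mathbb R^m$ and a parameter $\lambda\in(0,\infty]$. It returns the kernel ridge regression predictor
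$$\sum_i\alpha_iK_k(x_i,\cdot),\qquad \boldsymbol\alpha=(\mathbf K_k+\lambda\mathbf I)^{-1}\widetilde{\mathbf y},$$
and the algorithm observes its values $\mathbf K_k\boldsymbol\alpha$ on the sample.

For $\lambda=\infty$ we take the rescaled limit $\boldsymbol\alpha=\widetilde{\mathbf y}$, which is a matrix-vector product. With $\widetilde y_i=z_iy_i$, this is, up to scale, the best weak hypothesis in $\mathbb H_k$ for the distribution $\mathbf z$.

The output is a linear combination of the returned predictors. Any choice of kernel expansions can be put in this form with $p$ further calls. We count calls and do not charge for computation between them, which in our algorithms consists of linear algebra and convex programs on known vectors.

Replacing $\mathbf K_k$ by $\operatorname{diag}(\mathbf y)\mathbf K_k\operatorname{diag}(\mathbf y)$ turns any instance into an equivalent one with all $y_i=1$, and conversely. We use this convention from now on.

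## 3 Theoretical Analysis

Our two algorithms differ only in which kernels they call. Both receive a number $0<\rho\le\min(1,\rho^*)$ and use parameters $\theta,\beta>0$ and $\sigma\in[0,1]$. Put
$$R=p^{1/r},\qquad D=\beta+\log m,\qquad \gamma=\rho-\theta(D/\beta)^{1/r}.$$

Let $\phi_{k,i}=(K_k(x_i,\cdot),\sigma\mathbf e_i)\in\mathbb H_k\oplus\mathbb R^m$, and write $\Phi_k\mathbf z=\sum_iz_i\phi_{k,i}$. These features have Gram matrix $\mathbf K_k+\sigma^2\mathbf I$, and $\|\phi_{k,i}\|^2\le2$. Since $\rho\le\rho^*$, there are vectors $w_k^*$ with
$$\sum_k\|w_k^*\|^q\le1,\qquad \sum_k\langle w_k^*,\Phi_k\mathbf z\rangle\ge\rho\quad\text{for all }\mathbf z\in\mathcal Z.$$
By Hölder's inequality, $\sum_k\|w_k^*\|\le R$.

Each kernel has a subspace $V_k$, initially $\{0\}$. To *update kernel $k$ at $\mathbf z$* is to call it with labels $\mathbf z$ and $\lambda=\infty$, and to add $\Phi_k\mathbf z$ to $V_k$. Let $P_{k,t}$ be the orthogonal projection onto $V_k$ at the start of step $t$, and define
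$$F_t(\mathbf z)=\sum_iz_i\log(mz_i)+\beta\sum_k\Big(\frac{\|P_{k,t}\Phi_k\mathbf z\|}{\theta}\Big)^r .$$
For $r=\infty$, the expression $a^r$ means $0$ if $a\le1$ and $+\infty$ otherwise. The calls reveal the inner products of the generators of $V_k$ with every $\phi_{k,i}$, so $F_t$ is known to the algorithm.

At step $t$, the algorithm computes $f_t=\min_{\mathcal Z}F_t$. If $f_t>D$, it stops. Otherwise it takes the minimizer $\mathbf z_t$ and updates some kernels at $\mathbf z_t$. The first distribution $\mathbf z_1$ is uniform.

Write the *residual* of kernel $k$ as
$$(I-P_{k,t})\Phi_k\mathbf z_t=e_{k,t}\,u_{k,t},$$
where $e_{k,t}\ge0$ and $u_{k,t}$ is a unit vector, or zero if $e_{k,t}=0$. Put $c_{k,t}=|\langle w_k^*,u_{k,t}\rangle|$. Over the steps at which kernel $k$ is updated, the non-zero vectors $u_{k,t}$ are orthonormal.

**Lemma 1.** *If the algorithm stops, it can form an ensemble in $\mathcal E_p^q$ with margin at least $\theta-\sigma R$. If it does not stop at step $t$, then*
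$$\sum_kc_{k,t}\,e_{k,t}\ge\gamma. \tag{1}$$

*Proof.* The entropy term of $F_t$ lies in $[0,\log m]$. If $f_t>D$, the vector $(\|P_{k,t}\Phi_k\mathbf z\|)_k$ therefore has $L_r$ norm greater than $\theta$ for every $\mathbf z\in\mathcal Z$. By the minimax theorem, there are $w_k\in V_k$ with $\sum_k\|w_k\|^q\le1$ and $\sum_k\langle w_k,\Phi_k\mathbf z\rangle\ge\theta$ on $\mathcal Z$. The $\mathbb H_k$ component of $w_k$ is a combination of returned predictors. Dropping the $\mathbb R^m$ components lowers the margin by at most $\sigma\sum_k\|w_k\|\le\sigma R$.

If $f_t\le D$, the same $L_r$ norm at $\mathbf z_t$ is at most $\theta(D/\beta)^{1/r}=\rho-\gamma$. Hölder's inequality gives
$$\rho\le\sum_k\langle w_k^*,\Phi_k\mathbf z_t\rangle\le\rho-\gamma+\sum_kc_{k,t}e_{k,t}.\qquad\square$$

The next lemma shows that a single measure of small mass dominates every distribution visited.

**Lemma 2.** *Suppose that $\mathbf z_1,\dots,\mathbf z_{N+1}$ are defined. Let $M_i=\max_{t\le N+1}z_{t,i}$ and*
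$$d_t^2=\sum_i\frac{(z_{t+1,i}-z_{t,i})^2}{M_i},\qquad W=\big(1+(1+\log_2N)\sqrt D\big)^2.$$
*Then $\sum_{t\le N}d_t^2\le4D$ and $\sum_iM_i\le W$.*

*Proof.* The function $F_s$ is the negative entropy plus a convex function. Optimality of $\mathbf z_s$ thus gives the three-point inequality $F_s(\mathbf z)\ge f_s+\mathrm{KL}(\mathbf z\|\mathbf z_s)$ on $\mathcal Z$. The subspaces only grow, so $F_t\ge F_s$ for $t\ge s$. Taking square roots coordinatewise, we obtain
$$\|\sqrt{\mathbf z_t}-\sqrt{\mathbf z_s}\|_2^2\le\mathrm{KL}(\mathbf z_t\|\mathbf z_s)\le f_t-f_s. \tag{2}$$
Since $d_t^2\le4\|\sqrt{\mathbf z_{t+1}}-\sqrt{\mathbf z_t}\|_2^2$ and $0\le f_t\le D$, the first claim follows.

The second claim uses the dyadic argument of Rademacher and Menshov. Fix $j\le\log_2N$ and cut time into consecutive blocks of length $2^j$. Let $\Delta_{j,i}$ be the largest absolute increment of $\sqrt{z_{t,i}}$ over a complete block. Bounding the maximum of squares by their sum and using (2) gives $\sum_i\Delta_{j,i}^2\le D$.

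Every initial interval of time is a union of at most one block of each length. Hence $\sqrt{M_i}\le\sqrt{z_{1,i}}+\sum_j\Delta_{j,i}$, and the triangle inequality in $\mathbb R^m$ concludes the proof. $\square$

Define $v_{k,t}^2=\sum_iM_i\langle u_{k,t},\phi_{k,i}\rangle^2$. The Cauchy-Schwarz and Bessel inequalities give
$$|\langle u_{k,t},\Phi_k(\mathbf z_{s+1}-\mathbf z_s)\rangle|\le d_s\,v_{k,t},\qquad \sum_{t:\ k\text{ updated at }t}v_{k,t}^2\le2W. \tag{3}$$

### 3.1 Training every kernel at every step

**Theorem 1.** *Let $q=1$ and $0<\gamma<\rho$. Take $\theta=\rho-\gamma$, $\beta=\log m$ and $\sigma=0$, and update all kernels at every step. The algorithm stops after $O\big(\gamma^{-2/3}\log^{4/3}(m/\gamma)\big)$ steps with an ensemble of margin at least $\rho-\gamma$.*

*Proof.* Suppose that $N+1$ steps are executed. For $t\ge2$, the vector $\Phi_k\mathbf z_{t-1}$ is already in $V_k$. By (3),
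$$e_{k,t}=\langle u_{k,t},\Phi_k(\mathbf z_t-\mathbf z_{t-1})\rangle\le d_{t-1}v_{k,t}.$$
Inequality (1) then gives $\gamma\le d_{t-1}a_t$, where $a_t=\sum_kc_{k,t}v_{k,t}$.

Bessel's inequality gives $\sum_tc_{k,t}^2\le\|w_k^*\|^2$. Together with (3), this implies $\sum_ta_t\le\sqrt{2W}$. By Hölder's inequality,
$$N\gamma^{2/3}\le\sum_{t=2}^{N+1}(d_{t-1}a_t)^{2/3}\le\Big(\sum_td_t^2\Big)^{1/3}\Big(\sum_ta_t\Big)^{2/3}\le(8DW)^{1/3}.$$
Since $DW=O(\log^2m\,\log^2(2N))$, this bounds $N$ as stated. The margin follows from Lemma 1. $\square$

For $p=1$, this is a short proof of the exponent $2/3$ of [9] for margin maximization. For general $p$, the number of rounds is the same, but each round still costs $p$ calls. We now remove that cost.

### 3.2 Training on noise

The algorithm can compute a vector $\boldsymbol\zeta_{k,t}\in\mathbb R^m$ for which the residual equals $\Phi_k\boldsymbol\zeta_{k,t}$. It does not know the norm $e_{k,t}$. Predictors trained on random labels provide an estimate. The construction is a constant-factor version of the resolvent formula for a matrix square root [8].

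Let $\sigma>0$ and $\lambda_j=2^j\sigma^2$ for $0\le j\le J=\lceil\log_2(m/\sigma^2)\rceil$. With independent standard Gaussian vectors $\mathbf g,\mathbf g_0,\dots,\mathbf g_J$, form
$$\boldsymbol\omega=\sigma\mathbf g+\sum_{j=0}^J\sqrt{\lambda_j}\,\mathbf K_k(\mathbf K_k+\lambda_j\mathbf I)^{-1}\mathbf g_j .$$
A *sketch* of kernel $k$ consists of $\ell$ independent copies of $\boldsymbol\omega$, and costs $\ell(J+1)$ calls. Its estimate of $\|\Phi_k\boldsymbol\zeta\|$ is the root mean square of the $\ell$ numbers $\boldsymbol\omega^\top\boldsymbol\zeta$.

**Lemma 3.** *For a fixed $\boldsymbol\zeta$, the estimate is within a factor of $3$ of $\|\Phi_k\boldsymbol\zeta\|$ with probability at least $1-2e^{-\ell/11}$.*

*Proof.* Consider an eigenvector of $\mathbf K_k$ with eigenvalue $x\in[0,m]$. The corresponding eigenvalue of the covariance of $\boldsymbol\omega$ is
$$\sigma^2+\sum_j\frac{\lambda_jx^2}{(x+\lambda_j)^2}.$$
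The sum is at most $\sum_{\lambda_j\le x}\lambda_j+\sum_{\lambda_j>x}x^2/\lambda_j\le4x$. If $x\ge\sigma^2$, some $\lambda_j$ lies in $[x,2x]$ and contributes at least $2x/9$. If $x<\sigma^2$, then $\sigma^2\ge(x+\sigma^2)/2$.

The covariance therefore lies between $\frac29$ and $4$ times $\mathbf K_k+\sigma^2\mathbf I$. Finally, the Chernoff bound shows that $\chi^2_\ell/\ell\in[\frac12,2]$ with the stated probability. $\square$

### 3.3 Training one kernel at each step

Fix $\varepsilon\in(0,1)$ and set
$$\theta=\Big(1-\frac\varepsilon2\Big)\rho,\qquad\beta=\frac2\varepsilon\log m,\qquad\sigma=\frac{\varepsilon\rho}{2R}.$$
Then $\theta-\sigma R=(1-\varepsilon)\rho$. Also $\gamma\ge\varepsilon\rho/4$, because $r\ge2$.

The algorithm starts by sketching every kernel. At each step $t$ at which it does not stop, it does the following.

1. For every $k$, use the current sketch to compute an estimate $\widehat e_{k,t}$ of $e_{k,t}$. This takes no call.
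2. Draw $k_t$ with probability proportional to $\widehat e_{k,t}\sqrt{n_{k,t}}$, where $n_{k,t}$ is one plus the number of earlier updates of kernel $k$.
3. Update kernel $k_t$ at $\mathbf z_t$, and replace its sketch with a fresh one.

The algorithm gives up if all estimates vanish, or if it cannot stop after $N$ updates.

**Theorem 2.** *Let $q\in[1,2]$, $\kappa=p^{2/r}/\rho^2$ and $L=\log(2mp/\rho)$. For suitable $N$ and $\ell$, the algorithm makes*
$$O_\varepsilon\Big(\big(p+(p^2\kappa)^{1/3}\big)L^4\Big)$$
*calls. With probability at least $0.9$, it returns an ensemble in $\mathcal E_p^q$ of margin at least $(1-\varepsilon)\rho$.*

*Proof.* Take $N=\lceil C_\varepsilon(p+(p^2\kappa)^{1/3})L^2\rceil$ with $C_\varepsilon$ large, and $\ell=\lceil11\log(200N(N+p))\rceil$. There are at most $N$ updates and $N+p$ sketches, which gives the number of calls. By Lemma 1, it remains to show that the algorithm stops with probability at least $0.9$.

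*Accuracy of the sketches.* Call a step *accurate* if all its estimates are within a factor of $3$. The vectors $\boldsymbol\zeta_{k,t}$ depend on the sketches, so Lemma 3 does not apply directly. We use an argument in the spirit of sketch switching [3].

Implement the draw by minimizing $E_{k,t}/(\widehat e_{k,t}\sqrt{n_{k,t}})$ over $k$, where the $E_{k,t}$ are independent standard exponential variables. Consider one sketch, belonging to kernel $k$, and condition on all other randomness. From the moment the sketch is made, define a fictitious run in which $k$ is excluded from the minimization.

The fictitious run does not depend on the sketch. The real run has the same states until it selects $k$, at which point the sketch is discarded. The sketch is thus evaluated only on vectors from a list of at most $N$ that is independent of it. By Lemma 3 and a union bound, all steps are accurate with probability at least $0.99$.

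*Steps with small residuals.* Put $C=1000$, $H=1+\log N$, and
$$X_{k,t}=e_{k,t}\sqrt{n_{k,t}},\qquad Z_t=\sum_kX_{k,t},\qquad Z_0=\frac{N\gamma}{CR\sqrt H}.$$
By (1), $Z_t>0$. Whether step $t$ is accurate is determined before $k_t$ is drawn. At an accurate step, the conditional probability $\pi_{k,t}$ of drawing $k$ is within a factor of $9$ of $X_{k,t}/Z_t$. Inequality (1) then gives
$$\frac{\gamma}{Z_t}\le9\sum_k\pi_{k,t}\frac{c_{k,t}}{\sqrt{n_{k,t}}}.$$
Over the updates of kernel $k$, the counter $n_{k,t}$ takes the values $1,2,\dots$, and $\sum c_{k,t}^2\le\|w_k^*\|^2$. Therefore
$$\gamma\,\mathrm E\Big[\sum_{t\text{ accurate}}\frac1{Z_t}\Big]\le9\sum_k\mathrm E\Big[\sum_{t:\,k_t=k}\frac{c_{k,t}}{\sqrt{n_{k,t}}}\Big]\le9R\sqrt H.$$
In expectation, at most $9N/C$ accurate steps have $Z_t<Z_0$.

Call kernel $k$ *light* at step $t$ if
$$X_{k,t}<\frac{Z_0}{Cp}\qquad\text{or}\qquad e_{k,t}<\frac{Z_0}{C\sqrt{2pN}}.$$
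Since $\sum_k\sqrt{n_{k,t}}\le\sqrt{p(p+N)}\le\sqrt{2pN}$, the light kernels contribute at most $2Z_0/C$ to $Z_t$. An accurate step with $Z_t\ge Z_0$ thus draws a light kernel with probability at most $18/C$.

Altogether, the expected number of accurate steps that draw a light kernel is at most $27N/C$. By Markov's inequality, with probability at least $0.9$, all steps are accurate and fewer than $N/2$ draw a light kernel.

*Steps with large residuals.* Suppose that this event holds and that the algorithm has not stopped, so that $\mathbf z_1,\dots,\mathbf z_{N+1}$ are defined. We drop the index $k_t$ from the notation and put $b_t=\langle u_t,\Phi\mathbf z_{t+1}\rangle$. By (3),
$$e_t\le|b_t|+d_tv_t. \tag{4}$$

The update adds $b_t^2$ to the squared norm of the projection of $\Phi\mathbf z_{t+1}$. For $2\le r<\infty$, superadditivity of $a\mapsto a^{r/2}$ gives
$$f_{t+1}\ge F_t(\mathbf z_{t+1})+\beta|b_t/\theta|^r\ge f_t+\beta|b_t/\theta|^r.$$
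Hence $\|(b_t)_t\|_r\le\theta(D/\beta)^{1/r}\le\rho$. For $r=\infty$, this bound follows directly from the constraint on $\mathbf z_{t+1}$.

Lemma 2 gives $\sum_td_t^2\le4D$. Since $n_t$ is at most the total number of updates of kernel $k_t$, (3) gives $\sum_tn_tv_t^2\le2WN$. Each of the inequalities
$$|b_t|\le\rho\,(C/N)^{1/r},\qquad d_t^2\le4CD/N,\qquad n_tv_t^2\le2CW$$
therefore fails for at most $N/C$ steps. Some step satisfies all three and draws a kernel that is not light. By (4), one of two cases holds at that step.

If $e_t\le2|b_t|$, then, because $N\ge p$,
$$\frac{Z_0}{C\sqrt{2pN}}\le\frac{2\sqrt C\rho}{R},\qquad\text{that is,}\qquad N\le8C^5pH\,(\rho/\gamma)^2.$$

If $e_t\le2d_tv_t$, then
$$\frac{Z_0}{Cp}\le e_t\sqrt{n_t}\le2C\sqrt{\frac{8DW}{N}},\qquad\text{that is,}\qquad N^3\le32\,C^6\,HDW\,\frac{p^2R^2}{\gamma^2}.$$

Now $\rho/\gamma\le4/\varepsilon$, $R^2/\gamma^2\le16\kappa/\varepsilon^2$ and $HDW=O_\varepsilon(L^2\log^3N)$. Both conclusions contradict the choice of $N$ when $C_\varepsilon$ is large. $\square$

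Whenever the algorithm stops, the margin of its output is guaranteed. Its success probability can therefore be increased by repetition, and $\rho$ can be found by a geometric search. The output lies in $\mathcal E_p^q$, so the generalization bounds of [6] apply to it. For $p\ge\kappa$, the number of calls is within a polylogarithmic factor of that of the two-stage technique.

## 4 Lower Bounds

We view vectors in $\mathbb R^m$ as functions on the sample. In Sections 4.1 and 4.2, their expectations and norms refer to the uniform distribution. A function $h$ *errs* at $x_i$ if $h(x_i)\le0$.

On $O(d^2)$ points there exist $d$ four-wise independent uniform signs [1]. The hard instances are built from these.

**Lemma 4.** *Let $h$ be an affine function of four-wise independent signs, with $\mathrm E[h]\le\frac12\|h\|_2$. Then $h$ errs on at least a fraction $10^{-3}$ of the sample.*

*Proof.* We may assume $h\ne0$. Expanding the fourth power gives $\mathrm E[h^4]\le3\|h\|_2^4$, so $\|h\|_1\ge\|h\|_2/\sqrt3$ by Hölder's inequality. The negative part of $h$ thus has mean at least $\frac12(\frac1{\sqrt3}-\frac12)\|h\|_2>0.038\|h\|_2$. By Cauchy-Schwarz, $\Pr[h<0]\ge0.038^2$. $\square$

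### 4.1 Randomized algorithms

We make the existence of a good ensemble depend on the sign of a determinant. Let $T\ge4$ be even. Let $\mathbb P_+$ and $\mathbb P_-$ be the Haar measure on $T\times T$ orthogonal matrices $\mathbf O$, conditioned on $\det\mathbf O=+1$ and $\det\mathbf O=-1$.

**Lemma 5.** *Let $\eta\in(0,1)$.*

*(a) An algorithm that makes fewer than $T$ adaptive products of $\mathbf O$ or $\mathbf O^\top$ with a vector has the same output distribution under $\mathbb P_+$ and $\mathbb P_-$.*

*(b) Under $\mathbb P_-$, with probability at least $1-\eta$, some unit vector $\mathbf f$ satisfies $\mathbf O\mathbf f=\mathbf f$ and $|f_1|\ge\eta/\sqrt T$.*

*(c) Under $\mathbb P_+$, with probability at least $1-\eta$, some $\mathbf g$ satisfies $(\mathbf I-\mathbf O^\top)\mathbf g=\mathbf e_1$ and $\|\mathbf g\|\le\sqrt T/(2\eta)$.*

*Proof.* (a) We condition on the answers, as is done for Wishart matrices in [4]. Let $\mathbf O$ have the unconditioned Haar law. The answers determine $\mathbf O$ on a subspace $U$ of dimension less than $T$. By invariance and induction on the queries, its restriction to $U^\perp$ is conditionally a uniform isometry onto $(\mathbf OU)^\perp$. The determinant is thus a uniform sign, independent of the answers.

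(b) In even dimension, a determinant of $-1$ forces the eigenvalue $1$. Choose $\mathbf f$ uniformly among the unit fixed vectors. By invariance under conjugation, $\mathbf f$ is uniform on the sphere. The density of $f_1$ is at most $\sqrt{T/(2\pi)}$, which gives the claim.

(c) The matrix $\mathbf O(\mathbf I-2\mathbf e_1\mathbf e_1^\top)$ has law $\mathbb P_-$. Its fixed vector from (b) satisfies $(\mathbf I-\mathbf O^\top)\mathbf f=2f_1\mathbf e_1$. Take $\mathbf g=\mathbf f/(2f_1)$. $\square$

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $p\ge2$, $q\in[1,2]$, $\rho\in(0,1]$ and $\kappa=p^{2/r}/\rho^2$. Consider a randomized algorithm that makes at most $c\,\big(p+(p^2\kappa)^{1/3}\big)$ calls. There is an instance with $\rho^*\ge\rho$ and $m$ polynomial in $p/\rho$ on which, with probability at least $0.9$, its output errs on at least a fraction $10^{-3}$ of the sample.*

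*Proof.* It suffices to give a hard distribution over instances.

First let one uniformly chosen kernel be the constant $1$, and let the others be zero. Then $\rho^*=1$. An algorithm that makes at most $p/10$ calls sees only zero predictors with probability at least $0.9$. This proves the theorem when $\kappa/p$ is bounded by any fixed constant.

*Construction.* Otherwise, let $J=\lfloor p/2\rfloor$. Let $T\ge4$ be the largest even integer with $T^3\le c_0\kappa/p$, for a small constant $c_0$. Put $\eta=1/100$ and $\delta=\eta^2/\sqrt T$.

Take four-wise independent signs $\xi_j,a_{j,l},a'_{j,l}$ for $j\le J$ and $l\le T$, and define
$$s_j=\xi_j-\frac1J\sum_{j'}\xi_{j'}+\frac1{\sqrt J}.$$
The functions $s_j,a_{j,l},a'_{j,l}$ are orthonormal, $|s_j|\le3$, and
$$1=\frac1{\sqrt J}\sum_js_j. \tag{5}$$

Identify the span of block $j$ with $\mathbb R^T\times\mathbb R^T\times\mathbb R$, through the basis $(a_{j,l})_l,(a'_{j,l})_l,s_j$. Draw independent matrices $\mathbf O_j$ from $\mathbb P_-$, each conditioned on the event of Lemma 5(b). Define the subspaces
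$$A_j=\{(\mathbf x,\mathbf x,0):\mathbf x\in\mathbb R^T\},\qquad B_j=\{(\mathbf x,\mathbf O_j\mathbf x,\delta x_1):\mathbf x\in\mathbb R^T\}.$$

To each subspace, with orthonormal basis $(\psi_l)$, assign the kernel $\frac1{2T+9}\sum_l\psi_l(x)\psi_l(x')$. Its diagonal is at most $1$, and its norm is $\sqrt{2T+9}\,\|\cdot\|_2$. If $p$ is odd, the last kernel is zero.

Each call returns a known multiple of the projection of the labels onto the subspace. The projection of $(\mathbf a,\mathbf a',b)$ onto $B_j$ has parameter
$$\mathbf x=(2\mathbf I+\delta^2\mathbf e_1\mathbf e_1^\top)^{-1}(\mathbf a+\mathbf O_j^\top\mathbf a'+\delta b\,\mathbf e_1).$$
A call to $B_j$ can thus be simulated with one product by $\mathbf O_j^\top$ and one by $\mathbf O_j$.

*The optimal margin.* With the fixed vector $\mathbf f$ of $\mathbf O_j$,
$$s_j=\frac{(\mathbf f,\mathbf f,\delta f_1)-(\mathbf f,\mathbf f,0)}{\delta f_1}\in B_j+A_j.$$
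Here $|\delta f_1|\ge\eta^3/T$. By (5), the constant $1$ is a sum of functions $h_k$ with $\|h_k\|_{\mathbb H_k}=O(T^{3/2}/\sqrt p)$. Hence
$$1/\rho^*=O\big(p^{1/q-1/2}T^{3/2}\big)=O\big(p^{1/2-1/r}T^{3/2}\big),$$
and $\rho^*\ge\rho$ if $c_0$ is small enough.

*What the algorithm finds.* Let $S_j$ be the span of $A_j$ and of the predictors returned by $B_j$. Let $Y_j\le1$ be the squared norm of the projection of $s_j$ onto $S_j$. Consider the event that $B_j$ receives fewer than $T/2$ calls and $Y_j>\eta^2/2$. Given the other blocks and the algorithm's coins, this event can be decided with fewer than $T$ products.

Suppose for a moment that $\mathbf O_j$ has law $\mathbb P_+$, and let $\mathbf g$ be as in Lemma 5(c). The vector $(-\delta\mathbf g,\delta\mathbf g,1)$ is orthogonal to $A_j+B_j$. It differs from $s_j=(\mathbf 0,\mathbf 0,1)$ by a vector of squared norm $2\delta^2\|\mathbf g\|^2\le\eta^2/2$. Thus $Y_j\le\eta^2/2$ whenever $\mathbf g$ exists.

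The event therefore has probability at most $\eta$ under $\mathbb P_+$. By Lemma 5(a), the same holds under $\mathbb P_-$. After our conditioning, its probability is at most $\eta/(1-\eta)$.

If the algorithm makes at most $JT/200$ calls, then at most $J/100$ blocks receive $T/2$ calls or more. Therefore
$$\mathrm E\Big[\frac1J\sum_jY_j\Big]\le\frac1{100}+\frac\eta{1-\eta}+\frac{\eta^2}2<\frac1{40}.$$
With probability at least $0.9$, this average is at most $1/4$. By (5), it equals the squared norm of the projection of $1$ onto $\bigoplus_jS_j$. Every possible output $h$ then satisfies $\mathrm E[h]\le\frac12\|h\|_2$, and Lemma 4 applies.

Finally, $JT$ is of order $(p^2\kappa)^{1/3}$, which dominates $p$ in this case. $\square$

Theorems 2 and 3 match up to a polylogarithmic factor. The lower bound already holds for reaching a small constant training error, with no requirement on the margin.

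### 4.2 Two-stage algorithms

Call an algorithm *two-stage* if it chooses all its calls, possibly at random, before seeing any answer. It may train each kernel many times, with different labels and regularization parameters.

**Proposition 1.** *For $q=1$ and two-stage algorithms, Theorem 3 holds with $c\,p/\rho^2$ calls.*

*Proof.* Let $T=\lfloor1/(49\rho^2)\rfloor$. If $T=0$, the first instance in the proof of Theorem 3 suffices.

Otherwise, take four-wise independent signs $a_1,\dots,a_T$. Choose $j\le T$ and $k\in\{2,\dots,p\}$ uniformly and independently. Let $K_1$ have the single feature $\frac34(\frac13+a_j)$, let $K_k(x,x')=\frac1T\sum_la_l(x)a_l(x')$, and let the other kernels be zero. The identity $1=3(\frac13+a_j)-3a_j$ shows that $\rho^*\ge1/(4+3\sqrt T)\ge\rho$.

The span $S$ of the predictors returned by kernel $k$ is independent of $j$. With at most $(p-1)T/20$ calls, the squared norm of the projection of $a_j$ onto $S$ has mean $\mathrm E[\dim S]/T\le1/20$. It is at most $1/2$ with probability at least $0.9$.

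In that case, every output $h=b(\frac13+a_j)+h'$ with $h'\in S$ has $\mathrm E[h]=b/3$ and $\|h\|_2^2\ge b^2/2$. Lemma 4 applies. $\square$

### 4.3 Deterministic algorithms

For deterministic algorithms we allow much stronger calls. A *general call* specifies $k$ and arbitrary convex losses $L_i:\mathbb R\to\mathbb R$. It returns the minimizer of
$$\tfrac12\|h\|^2_{\mathbb H_k}+\sum_iL_i(h(x_i)),$$
again observed on the sample. This includes the calls of Section 2, as well as support vector machines with any labels and example weights.

The proof uses a resisting oracle. Distributing a chain among components follows [2, 17], and the case of one matrix is treated in [11].

**Theorem 4.** *Let $q=1$, $p\ge2$ and $\rho\in(0,1]$. Suppose that a deterministic algorithm separates the sample whenever $\rho^*\ge\rho$. Then it makes $\Omega\big(p\,(\rho\log(p/\rho))^{-2/3}\big)$ general calls on some instance with $m$ polynomial in $p/\rho$.*

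*Proof.* A vector $\mathbf h$ is the answer to a general call if and only if $\mathbf h=\mathbf K_k\boldsymbol\alpha$ for some $\boldsymbol\alpha$ with $-\alpha_i\in\partial L_i(h_i)$ for all $i$. We record one such $\boldsymbol\alpha$ for each call. If $\mathbf g\perp\boldsymbol\alpha$, adding a positive multiple of $\mathbf g\mathbf g^\top$ to $\mathbf K_k$ leaves the answer unchanged.

Suppose that the algorithm makes at most $(p-1)T$ calls. Put $m=2pT$, $\delta=(32T\log 2m)^{-1/2}$ and $\boldsymbol\varphi_0=\delta\mathbf 1$. All kernels start at zero. The adversary creates *links* $\mathbf g_j=\boldsymbol\varphi_{j-1}-\boldsymbol\varphi_j$, with $\boldsymbol\varphi_j\in[-1,1]^m$.

When a kernel receives its $n$th link $\mathbf g$, its matrix increases by $\mathbf g\mathbf g^\top/(4nH)$, where $H=1+\log T$. There will be at most $T$ links, so every diagonal entry remains at most $1$.

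*The adversary.* It maintains a set $U$ of kernels, initially all of them. On a call to kernel $k$, it does the following.

1. If $U=\{k\}$, create the next link, give it to kernel $k$, and reset $U$ to all kernels.
2. Remove $k$ from $U$, and answer with the current $\mathbf K_k$.

Link $j$ is not created before call $1+j(p-1)$, so $j_0\le T-1$ links are created during the run. Afterwards, the adversary sets $\boldsymbol\varphi_{j_0+1}=\mathbf 0$ and gives the last link to a kernel in $U$, which is non-empty.

For $1\le j\le j_0$, consider the section of $[-1,1]^m$ orthogonal to all earlier vectors $\boldsymbol\varphi$ and $\boldsymbol\alpha$. The vector $\boldsymbol\varphi_j$ is a vertex of this section. There are at most $m/2$ linear constraints, so at least $m/2$ of its coordinates are $\pm1$. The entries of $\boldsymbol\psi_j=m\boldsymbol\varphi_j/(\boldsymbol\varphi_j^\top\boldsymbol\varphi_j)$ are thus at most $2$ in absolute value.

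The sign of $\boldsymbol\varphi_j$ is chosen by the hyperbolic cosine rule [15], to minimize $\sum_i\cosh(\tau\sum_{l\le j}\psi_{l,i})$, where $\tau^2=\log(2m)/(2T)$. Averaging over the two signs shows that this potential grows by a factor of at most $e^{2\tau^2}$ per link. Hence
$$\Big\|\sum_{j\le j_0}\boldsymbol\psi_j\Big\|_\infty\le\sqrt{8T\log 2m}=\frac1{2\delta}.$$

*Consistency.* The kernel that receives link $1$ has never been called before. For $j\ge2$, all earlier calls to the kernel that receives link $j$ precede the creation of link $j-1$. Their vectors $\boldsymbol\alpha$ are orthogonal to both $\boldsymbol\varphi_{j-1}$ and $\boldsymbol\varphi_j$. All answers are therefore correct for the final kernels.

*Failure of the algorithm.* The vector $\mathbf z=\mathbf 1+\delta\sum_{j\le j_0}\boldsymbol\psi_j$ has positive entries, and $\mathbf z^\top\boldsymbol\varphi_j=\delta m$ for $0\le j\le j_0$. It is thus orthogonal to $\mathbf g_1,\dots,\mathbf g_{j_0}$, and so to every returned predictor. No combination of these predictors is positive on the whole sample.

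*The optimal margin.* The links sum to $\delta\mathbf 1$. If kernel $k$ holds $n_k$ links, their sum has norm at most $(4H\sum_{n\le n_k}n)^{1/2}\le2\sqrt H\,n_k$. Therefore
$$\rho^*\ge\frac{\delta}{2T\sqrt H}=\Omega\Big(\frac1{T^{3/2}\log(pT)}\Big).$$
Taking $T$ to be a small multiple of $(\rho\log(p/\rho))^{-2/3}$, rounded down, gives $\rho^*\ge\rho$ and proves the theorem. If this makes $T=0$, the claim follows from the instance with one constant kernel hidden among zero kernels. $\square$

Theorem 1 is thus optimal among deterministic algorithms up to logarithmic factors, whatever convex loss the base learners use. Up to the same factors, randomization reduces the number of calls by a factor of $\min(p^{1/3},\rho^{-2/3})$.

## 5 Conclusion

Separately trained kernel predictors can attain any fixed fraction of the jointly optimal margin. For $L_q$-regularized ensembles with $q\in[1,2]$, this takes $\widetilde\Theta\big(p+(p^2\kappa)^{1/3}\big)$ trainings. In the worst case, a two-stage technique needs about as many trainings as boosting, while an adaptive randomized algorithm needs only polylogarithmically many per kernel, on average, once $p\ge\kappa$.

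These bounds count calls to the base learners and do not bound the cost of the convex programs solved between calls. The randomized lower bound covers kernel ridge regression with arbitrary labels and matrix-vector products. We have not determined whether the general calls of Section 4.3 can help a randomized algorithm, and the range $q>2$ also remains open.
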